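# Recognizing Factorizations of Belief Functions on Hypertrees

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In this paper, we ask how one can tell whether a belief function factorizes on a hypertree. Shenoy and Shafer [1988] take a factorization as given, and their axioms show that probabilities and belief functions can then be propagated in the same way. We show that the two theories differ sharply when the factorization has to be found.

The Bayesian case is simple. A probability distribution factorizes on a hypertree exactly when it satisfies a conditional independence relation at each separator, and factors can then be read off from its marginals; see e.g., Lauritzen [1996]. For a belief function, a factorization is a decomposition, under Dempster's rule, into independent items of evidence, one on each hyperedge. Conditional independence has a standard analogue for belief functions, and we call a belief function *Markov* if it satisfies this analogue at each separator. This condition is necessary for factorization. It is also enough for computing marginals, because it provides factors with possibly negative masses. But such factors do not represent evidence.

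Whether genuine factors exist turns out to depend on the size of the separators.

- If every separator is a single binary variable, then every Markov belief function factorizes. Among hypertrees with no hyperedge contained in another, this is true of no others (Propositions 4.1 and 4.3).
- With one three-valued separating variable and many binary variables, a belief function can fail to factorize on a hypertree even though it factorizes as soon as any two hyperedges are merged. Given one of these coarser factorizations, it is NP-hard to decide whether the finer one exists (Propositions 4.2 and 4.4).
- If the separator may have many values, then the problem is universal on the hypertree $\{\{X,Y\},\{Y,Z\}\}$, even with $X$ and $Z$ binary. Up to a rational change of coordinates, the set of factorizations can be any bounded set defined by finitely many non-strict polynomial inequalities with integer coefficients. Deciding whether a factorization exists is complete for the existential theory of the reals (Propositions 5.1 and 5.2).

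None of the negative results depends on zero commonalities. In all our examples the whole frame has positive mass.

Section 2 reviews the concepts we need. Section 3 gives a method for building belief functions whose factorizations can all be described. We treat small separators in section 4 and large separators in section 5.

## 2. Some Concepts from the Theory of Belief Functions

The material in this section is known. For belief functions, see Shafer [1976]. The notion of conditional independence we use has been studied by Studený [1993], Shenoy [1994], and Ben Yaghlane, Smets and Mellouli [2002].

**Hypertrees and Separators.** Every variable has a finite frame with at least two values. We write $\mathcal W_h$ for the set of configurations of a set $h$ of variables. A *Markov tree* is a tree whose vertices are sets of variables, in which neighbors intersect and the vertices containing any given variable form a subtree. Its set $\mathcal H$ of vertices is a *hypertree*, and the elements of $\mathcal H$ are *hyperedges*.

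The *separator* of an edge $\{h,h'\}$ is $s=h\cap h'$. Removing the edge leaves two subtrees. We call the unions $g$ and $g'$ of their hyperedges the *sides* of the edge. They satisfy $g\cap g'=s$.

**Signed Mass Functions.** A *signed mass function* on $h$ is a real function $u$ on the non-empty subsets of $\mathcal W_h$. Its *focal sets* are the sets where it is not zero. Its *commonality function* is
$$Q_u(A)=\sum\{u(B)\mid B\supseteq A\},\qquad A\ne\emptyset .$$
By Möbius inversion, every real function on the non-empty subsets is the commonality function of exactly one $u$.

We identify a *belief function* with its mass function, which is non-negative and adds to one. It is *non-dogmatic* if $\mathcal W_h$ is focal, or equivalently if all its commonalities are positive.

**Marginalization and Combination.** We write $A^{\downarrow k}$ for the projection of a set $A$ of configurations to $k$, and we put $u^{\downarrow k}(B)=\sum\{u(A)\mid A^{\downarrow k}=B\}$. For $A\subseteq\mathcal W_g$ and $B\subseteq \mathcal W_h$, the *join* $A\bowtie B$ consists of the configurations of $g\cup h$ that project into both $A$ and $B$. The *product* of $u$ on $g$ and $v$ on $h$ is given by
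$$(u\otimes v)(C)=\sum\{u(A)v(B)\mid A\bowtie B=C\},\qquad C\neq\emptyset .$$
Dempster's rule is this product followed by normalization. We have
$$Q_{u\otimes v}(A)=Q_u(A^{\downarrow g})\,Q_v(A^{\downarrow h}), \tag{2.1}$$
$$(u\otimes v)^{\downarrow k}=u\otimes v^{\downarrow k\cap h}\quad\text{whenever } g\subseteq k\subseteq g\cup h. \tag{2.2}$$
The second formula holds because $(A\bowtie B)^{\downarrow k}=A\bowtie B^{\downarrow k\cap h}$.

**Factorization.** A *factorization* of a belief function $m$ on $\mathcal H$ is a family of belief functions, one on each hyperedge, whose product is a positive multiple of $m$. By listing the masses of the factors, we regard it as a point of a Euclidean space.

**The Markov Property.** Write $Q$ for the commonality function of $m$ and $Q_k$ for that of $m^{\downarrow k}$. We call $m$ *Markov* on $\mathcal H$ if
$$Q(A)\,Q_s(A^{\downarrow s})=Q_g(A^{\downarrow g})\,Q_{g'}(A^{\downarrow g'}) \tag{2.3}$$
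for every non-empty $A$ and every edge of the Markov tree, with separator $s$ and sides $g,g'$.

*Proposition 2.1.* A belief function is Markov on $\mathcal H$ if and only if it is a product of signed mass functions on the hyperedges. In that case, if a leaf is deleted from the Markov tree, the marginal on the remaining variables is Markov on the remaining hypertree.

*Proof.* Suppose $m=u\otimes v$, with $u$ and $v$ on the sides $g$ and $g'$ of an edge. By (2.2),
$$m^{\downarrow g}=u\otimes v^{\downarrow s},\qquad m^{\downarrow g'}=u^{\downarrow s}\otimes v,\qquad m^{\downarrow s}=u^{\downarrow s}\otimes v^{\downarrow s}.$$
So (2.3) holds at that edge.

Conversely, (2.3) at an edge gives $m=m^{\downarrow g}\otimes v$, where $v$ has commonality function $Q_{g'}/Q_s$. We take the quotient to be zero where $Q_s$ vanishes, which is correct because $0\le Q(A)\le Q_s(A^{\downarrow s})$.

Now suppose $m$ is Markov, $h$ is a leaf, and $k$ is the union of the other hyperedges. Then $m$ is the product of $m^{\downarrow k}$ and a signed mass function on $h$. At any other edge, name the sides so that the leaf belongs to the subtree of $g'$. Then (2.2) gives $m^{\downarrow k}=m^{\downarrow g}\otimes v^{\downarrow k\cap g'}$, and $g$ and $k\cap g'$ are the sides of that edge in the smaller tree. So $m^{\downarrow k}$ is Markov on the smaller hypertree, and induction completes the proof. ∎

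Proposition 2.1 shows that the Markov property does not depend on the choice of Markov tree. It also reduces our question to this one: when can signed factors be replaced by non-negative ones?

## 3. A Framework for Describing Factorizations

In this section, we consider the *star*, the hypertree with hyperedges $\{Y,X_1\},\dots,\{Y,X_n\}$, where $n\geq2$. We write $W$ for the frame of $Y$. We build belief functions whose factorizations are the solutions of an explicit system of equations and inequalities.

### 3.1. Tables and Labels

**Tables.** Fix a family $\mathcal L$ of non-empty subsets of $W$ that contains $W$ and is closed under non-empty intersections. A *table* is a real function $q$ on $\mathcal L$. Its *masses* $\hat q(B)$ are defined by
$$q(B)=\sum\{\hat q(B')\mid B'\in\mathcal L,\ B'\supseteq B\}.$$
We call $q$ *proper* if all its masses are non-negative. Tables are multiplied pointwise. The mass of $qq'$ at $B$ is then $\sum\{\hat q(B')\hat q'(B'')\mid B'\cap B''=B\}$.

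**Labels.** For each $i$, fix a family of subsets of $W\times\mathcal W_{X_i}$, called *labels*. For a label $\Gamma$ and $B\in\mathcal L$, let $\Gamma|B$ be the part of $\Gamma$ in which $Y\in B$. We make three requirements.

(i) Every label projects onto $W$.

(ii) The whole of $W\times\mathcal W_{X_i}$ is a label. We denote it by $*$.

(iii) If $\Gamma\ne\Gamma'$, then $\Gamma|B\ne\Gamma'|B$ for every $B\in\mathcal L$.

We attach a table $q_{i,\Gamma}$ to each label, with $q_{i,*}$ positive everywhere. For any table $t$, let $u_i^t$ be the signed mass function on $\{Y,X_i\}$ that gives $\Gamma|B$ the mass of $q_{i,\Gamma}\,t$ at $B$, and gives all other sets mass zero.

The join of sets $\Gamma_i|B_i$ depends only on the labels and on $B=\bigcap B_i$, and it is empty if $B$ is. Otherwise its projection to $\{Y,X_i\}$ is $\Gamma_i|B$, by (i). So by (iii) the join determines $B$ and the labels. It follows that
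$$\Big(\bigotimes_i u_i^{t_i}\Big)\big(\bowtie_i\,\Gamma_i|B\big)=\text{the mass at $B$ of }\prod_i q_{i,\Gamma_i}t_i, \tag{3.1}$$
and that the product has no other focal sets. This remains true if $i$ ranges over only some of the indices.

### 3.2. The Set of Factorizations

Fix a positive table $T$ with $T(W)=1$, write $1$ for the constant table, and put
$$M=u_1^T\otimes u_2^1\otimes\dots\otimes u_n^1 .$$

We call two subsets of Euclidean spaces *rationally equivalent* if there is a bijection between them that is given in both directions by rational functions with rational coefficients and non-vanishing denominators. Such a bijection is a homeomorphism.

*Proposition 3.1.* Suppose $M$ is non-negative. Then its normalization $m$ is a non-dogmatic belief function that is Markov on the star. The set of factorizations of $m$ on the star is rationally equivalent to the set of tuples $(t_1,\dots,t_n)$ of positive tables such that
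$$t_i(W)=1,\qquad t_1t_2\cdots t_n=T,\qquad q_{i,\Gamma}\,t_i\ \text{ is proper for all } i \text{ and }\Gamma. \tag{3.2}$$

*Proof.* By (3.1), $M$ gives the whole frame the positive mass $\prod_i q_{i,*}(W)$. Proposition 2.1 shows that $m$ is Markov. If (3.2) holds, then the $u_i^{t_i}$ are non-negative and have product $M$, so their normalizations form a factorization.

Conversely, suppose $v_1,\dots,v_n$ are belief functions with product $\kappa M$, where $\kappa>0$. The whole frame is a join only of whole frames, so every $v_i$ is non-dogmatic. Let $F$ be a focal set of $v_i$. Its join with the whole frames of the other hyperedges is focal for $M$, since non-negative terms cannot cancel. Projecting to $\{Y,X_i\}$, we find that $F=\Gamma|B$ for some label $\Gamma$ and some $B\in\mathcal L$.

Thus $v_i$ is described by the proper tables $q'_{i,\Gamma}$ whose masses are $v_i(\Gamma|B)$. The calculation that gave (3.1) now gives
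$$\prod_i q'_{i,\Gamma_i}=\kappa\,T\prod_i q_{i,\Gamma_i}$$
for every choice of labels. Choosing $*$ for every $i$, we see that the tables $t_i'=q'_{i,*}/q_{i,*}$ are positive and have product $\kappa T$. Changing the $i$th label alone, we see that $q'_{i,\Gamma}=q_{i,\Gamma}t'_i$. Hence the tables $t_i=t_i'/t_i'(W)$ satisfy (3.2), and $v_i$ is the normalization of $u_i^{t_i}$.

The two constructions are inverse to each other. Both are given by quotients of linear functions with positive denominators. Their coefficients are rational provided the values of the $q_{i,\Gamma}$ are rational, which we assume here and which holds in all our applications. ∎

The key point is that the only freedom in a factorization lies in moving evidence about $Y$ from one factor to another. The conditions on each $t_i$ separately are linear. The difficulty comes from the condition on their product.

## 4. Small Separators

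In this section, we show that the Bayesian criterion survives for separators with two configurations and breaks down for separators with three.

### 4.1. Two Configurations

*Proposition 4.1.* Suppose every separator of a Markov tree for $\mathcal H$ is a single binary variable. Then a belief function factorizes on $\mathcal H$ if and only if it is Markov on $\mathcal H$. If its masses are rational, the factors can be chosen with rational masses.

*Proof.* Necessity follows from Proposition 2.1. Suppose $m$ is Markov. Consider an edge with sides $g,g'$ and separator $\{Y\}$, where $Y$ takes the values $0$ and $1$. We first find non-negative $u$ on $g$ and $v$ on $g'$ such that $m=u\otimes v$, and such that $u$ is the product of $m^{\downarrow g}$ and a signed mass function on $\{Y\}$.

For a set $A$ of configurations, let $A_y$ be its part with $Y=y$. Call $A$ *wide* if $A_0$ and $A_1$ are both non-empty. Let $S$ be a random set with distribution $m$, and put $p=\Pr[S\text{ is wide}]$ and $p_y=\Pr[S_y\ne\emptyset]$. These are the commonalities of $m^{\downarrow\{Y\}}$.

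If $p=0$, take $u=m^{\downarrow g}$, and obtain $v$ from $m^{\downarrow g'}$ by dividing the mass of each focal set lying in $Y=y$ by $p_y$. Then $m=u\otimes v$ by (2.1) and (2.3).

Suppose $p>0$. Define the following distributions:

- $\alpha$ and $\beta$ are those of $S^{\downarrow g}$ and $S^{\downarrow g'}$, given that $S$ is wide;
- $\alpha'_y$ and $\beta'_y$ are those of $S_y^{\downarrow g}$ and $S_y^{\downarrow g'}$, given that $S$ is wide;
- $\alpha_y$ and $\beta_y$ are those of $S_y^{\downarrow g}$ and $S_y^{\downarrow g'}$, given that $S_y\neq\emptyset$.

Divide (2.3) by $p^2$ and apply Möbius inversion over the wide sets. This shows that, given that it is wide, $S$ is distributed as the join of independent sets with distributions $\alpha$ and $\beta$. Similarly, divide (2.3) by $p_y^2$ and invert over the non-empty sets lying in $Y=y$. This shows that, given that it is non-empty, $S_y$ is distributed as the join of independent sets with distributions $\alpha_y$ and $\beta_y$.

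Non-empty sets $C\subseteq\mathcal W_g$ and $D\subseteq\mathcal W_{g'}$ lying in $Y=y$ are determined by their join. Therefore
$$p_y\,\alpha_y(C)\beta_y(D)=\Pr[S_y=C\bowtie D]\ \ge\ p\,\alpha'_y(C)\beta'_y(D). \tag{4.1}$$
The distribution $\alpha'_y$ vanishes wherever $\alpha_y$ does. Let $\lambda_y>0$ be the largest value of $\alpha'_y(C)/\alpha_y(C)$ over the sets with $\alpha_y(C)>0$, and put
$$u=\alpha+\sum_y(\lambda_y\alpha_y-\alpha'_y),\qquad v=p\beta+\sum_y\Big(\frac{p_y}{\lambda_y}\beta_y-p\beta'_y\Big).$$
Then $u\ge0$ by the choice of $\lambda_y$, and $v\ge0$ by (4.1) with a maximizing $C$.

On wide sets, $Q_u=Q_g/p$ and $Q_v=Q_{g'}$. On sets lying in $Y=y$, the contributions of $\alpha$ and $\alpha'_y$ cancel, as do those of $\beta$ and $\beta'_y$. There $Q_u=\lambda_yQ_g/p_y$ and $Q_v=Q_{g'}/\lambda_y$. So $u$ has the required form, and $m=u\otimes v$ by (2.3).

Now choose the edge so that $g'$ is a leaf. By Proposition 2.1, $m^{\downarrow g}$ is a product of signed mass functions on the other hyperedges. One of these hyperedges contains $Y$, so $u$ is such a product too. Its normalization is therefore Markov on the smaller hypertree, and it factorizes by induction. Every step preserves rationality. ∎

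### 4.2. Three Configurations

The proof just given works because the constants $\lambda_0$ and $\lambda_1$ can be chosen separately. A frame with three values contains overlapping proper subsets, and the choices then interact.

*Proposition 4.2.* Suppose $Y$ has at least three values and $n\ge2$. Let $r_1,\dots,r_n$ and $R$ be rational numbers with $1<r_i\le R$ and $R^2\le 8/7$. Then there is a non-dogmatic belief function with rational masses, Markov on the star, with the following properties.

(a) It factorizes on every hypertree obtained from the star by replacing two hyperedges with their union.

(b) Its factorizations on the star correspond one-to-one to the sets $I\subseteq\{1,\dots,n\}$ with $\prod_{i\in I}r_i=R$.

*Proof.* Let $1,2,3$ be values of $Y$, and let $\mathcal L$ consist of $W$, $\{1,2\}$, $\{1,3\}$ and $\{1\}$. We list the values of a table in this order. A table $(1,x,y,z)$ is proper exactly when $x\geq1$, $y\ge1$ and $z\ge x+y-1$. Put $T=(1,R^2,R^2,R^3)$.

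Let $k_i=(r_i^3-1)/(r_i^2-1)$. This is the slope of the chord of the curve $w^{3/2}$ over $[1,r_i^2]$, so $3/2<k_i<3r_i/2<5/3$. Let $0$ and $1$ be values of $X_i$. We use the labels $*$, $W\times\{0\}$ and $W\times\{1\}$. We attach to them the tables $(1,a,a,c)$ with $(a,c)$ equal, respectively, to
$$(1,\,2),\qquad\Big(\frac{k_i}{2k_i-2},\ \frac1{k_i-1}\Big),\qquad\Big(\frac54,\ \frac{5r_i^2-2}{2r_i^3}\Big).$$
In the last two pairs $a\ge5/4$. The products of these three tables with $(1,x,y,z)$ are all proper exactly when
$$x\ge1,\qquad y\ge1,\qquad z\ge f_i\Big(\frac{x+y}2\Big), \tag{4.2}$$
where $f_i$ is the strictly increasing function
$$f_i(w)=\max\Big\{w-\tfrac12,\ \ 1+k_i(w-1),\ \ r_i^3\,\frac{5w-2}{5r_i^2-2}\Big\}.$$

We compare these three lines with $w^{3/2}$ on $[1,8/7]$. The first is strictly below the curve. The second meets it at $1$ and $r_i^2$ and is strictly above it in between. The third is strictly below it for $w<r_i^2$ and strictly above it for $w>r_i^2$, because $(5w-2)/w^{3/2}$ is strictly increasing on $[1,6/5]$. Hence
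$$f_i(w)\ge w^{3/2}\ \text{ on }[1,8/7],\quad\text{with equality exactly at }w=1\text{ and }w=r_i^2. \tag{4.3}$$

To prove (a), notice that $f_i(1)=1$. So each $u_i^1$ is non-negative, and each of our pairs satisfies $c\ge2a-1$. We claim that any two of our pairs satisfy $cc'\ge2aa'-7/8$. If $a,a'\ge5/4$, this follows from
$$(2a-1)(2a'-1)=2aa'-1+2(a-1)(a'-1).$$
If $(a,c)=(1,2)$, it follows from $cc'\ge4a'-2\ge2a'$. Consequently
$$cc'R^3\ge(2aa'-\tfrac78)R^2\ge2aa'R^2-1 .$$
Since also $aa'R^2\geq1$, the product of any two of our tables with $T$ is proper. By (3.1), $u_i^T\otimes u_j^1$ is non-negative for $i\ne j$, and its product with the remaining $u_l^1$ is $M$. So $M$ is non-negative, Proposition 3.1 applies, and the normalization of $M$ satisfies (a).

To prove (b), let the tables $t_i=(1,x_i,y_i,z_i)$ satisfy (3.2), and put $w_i=\sqrt{x_iy_i}$. The $w_i$ are at least one and have product $R^2$, so they lie in $[1,8/7]$. By (4.2) and (4.3),
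$$R^3=\prod_i z_i\ \ge\ \prod_i f_i\Big(\frac{x_i+y_i}2\Big)\ \ge\ \prod_i f_i(w_i)\ \ge\ \prod_i w_i^{3/2}=R^3 .$$
Equality must hold in every factor. So each $t_i$ is either $(1,1,1,1)$ or $(1,r_i^2,r_i^2,r_i^3)$. Both choices satisfy (4.2). The product of the $t_i$ is $T$ exactly when the set $I$ of indices with the second choice satisfies $\prod_{i\in I}r_i=R$. ∎

For example, take $\theta=101/100$, $R=\theta^3$, and $r_i=\theta^2$ for all $i$. For every $n\geq2$, we obtain a belief function that factorizes whenever two hyperedges are merged but does not factorize on the star. The case $n=2$ gives the converse of Proposition 4.1.

*Proposition 4.3.* Suppose no hyperedge of the hypertree $\mathcal H$ is contained in another, and some separator has at least three configurations. Then some non-dogmatic belief function is Markov on $\mathcal H$ but does not factorize on $\mathcal H$.

*Proof.* Let $s$ be such a separator, belonging to the edge $\{h,h'\}$. Choose $X_1\in h-h'$ and $X_2\in h'-h$. Treat $s$ as a single variable $Y$, and let $m$ be the example just given, with $n=2$. Its vacuous extension to all the variables is non-dogmatic, and it is Markov on $\mathcal H$ by Proposition 2.1.

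If this extension factorized on $\mathcal H$, it would equal $u\otimes v$, with $u$ and $v$ non-negative on the two sides of the edge. Two applications of (2.2) would then give $m=u^{\downarrow s\cup\{X_1\}}\otimes v^{\downarrow s\cup\{X_2\}}$, which is impossible. ∎

*Proposition 4.4.* Let $Y$ have three values and let $X_1,\dots,X_n$ be binary. Given belief functions with rational masses on $\{Y,X_1,X_2\},\{Y,X_3\},\dots,\{Y,X_n\}$, it is NP-hard to decide whether their combination factorizes on the star. This remains so if the combination is known to be non-dogmatic, to be Markov on the star, and to have property (a) of Proposition 4.2.

*Proof.* We use the NP-complete exact cover problem [Garey and Johnson 1979]: given non-empty subsets $A_1,\dots,A_n$ of $\{1,\dots,N\}$, decide whether some of them partition $\{1,\dots,N\}$.

Let $p_1,\dots,p_N$ be the first $N$ primes greater than $20N$. They are bounded by a polynomial in $N$. Put
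$$\theta_e=\frac{p_e}{p_e-1},\qquad r_i=\prod_{e\in A_i}\theta_e,\qquad R=\prod_{e=1}^N\theta_e .$$
Then $1<r_i\le R$ and $R^2\le\exp(1/10)<8/7$. A non-trivial product of integer powers of the $\theta_e$ cannot equal one, because the largest $p_e$ that occurs cannot cancel. So $\prod_{i\in I}r_i=R$ exactly when the sets $A_i$ with $i\in I$ form a partition.

The normalizations of $u_1^T\otimes u_2^1,\ u_3^1,\dots,u_n^1$ from the proof of Proposition 4.2 can be computed in polynomial time, and they form the required instance. ∎

Kłopotek [2017] studied the replacement of a hypertree factorization by one made of generalized conditionals. The closest earlier work we know is by Matuszewski and Kłopotek [2018], who consider searching for two genuine factors and report a three-variable example in which this fails. Propositions 4.1 and 4.3 identify the hypertrees on which a Markov belief function can fail in this way. Encoding exact cover by products of primes is the standard argument for the subset product problem; see Garey and Johnson [1979].

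## 5. Large Separators

In this section, we keep only two hyperedges and let the frame of the separator grow. Condition (3.2), with $T=1$, then consists of linear inequalities on a table $t$ and linear inequalities on $1/t$. We show that these inequalities can express addition and multiplication.

*Proposition 5.1.* Let $f_1,\dots,f_k$ be polynomials with integer coefficients, and let
$$\Sigma=\{x\in[\tfrac12,2]^d\mid f_1(x)\ge0,\dots,f_k(x)\ge0\}.$$
There is a belief function on three variables $X,Y,Z$, with $X$ and $Z$ binary, that has rational masses, is non-dogmatic, is Markov on $\{\{X,Y\},\{Y,Z\}\}$, and whose set of factorizations on this hypertree is rationally equivalent to $\Sigma$. If the $f_j$ have degree at most two, its focal sets and masses can be listed in polynomial time.

The set $\Sigma$ may be empty. The choice of the box $[\frac12,2]^d$ is immaterial, since any bounded set can be moved into it by an invertible rational affine map.

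*Proof.* We translate the inequalities, in several steps, into the form (3.2).

**Sums and Reciprocal Sums.** We first describe $\Sigma$ by a system in positive unknowns $\xi_0,\dots,\xi_N$, where $\xi_0=1$ and $(\xi_1,\dots,\xi_d)=x$. The system uses only conditions of the forms
$$\xi_a\le\xi_b,\qquad \xi_a+\xi_b=\xi_c,\qquad \frac1{\xi_a}+\frac1{\xi_b}=\frac1{\xi_c}. \tag{5.1}$$

Sums are available directly. To square an unknown $w$, introduce new unknowns $w',w'',w'''$ with
$$w+\xi_0=w',\qquad \frac1{w'}+\frac1{w''}=\frac1w,\qquad w'''+w=w''.$$
These conditions force $w''=w^2+w$ and $w'''=w^2$. The product $\pi$ of two unknowns $w_1,w_2$ is then determined by $(\pi+\pi)+(w_1^2+w_2^2)=(w_1+w_2)^2$. Positive integer coefficients are obtained by doubling and adding.

Write each defining inequality of $\Sigma$, including those of the box, as $P\le P'$, where $P$ and $P'$ have non-negative integer coefficients and positive constant terms. Compute both sides in the way just described, and compare them. The positive solutions of the resulting system project bijectively onto $\Sigma$. On these solutions, each unknown is a non-zero polynomial in $x$ with non-negative integer coefficients.

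By evaluating these polynomials at $(\frac12,\dots,\frac12)$ and $(2,\dots,2)$, we find an integer $C\ge2$ such that $\xi_a\le C\xi_b$ for all $a,b$ in every solution. For degree at most two, the system and the number of digits of $C$ have polynomial size.

**Diamonds.** Let $\eta$ stand for either the vector $\xi$ or the vector $1/\xi$ of reciprocals. A *diamond* on $\eta$ is a list $(\tau_0;\tau_1,\tau_2;\tau_3)$ of positive integer multiples of coordinates of $\eta$. We say that it *holds* if
$$\tau_1\ge\tau_0,\qquad\tau_2\ge\tau_0,\qquad\tau_3-\tau_1-\tau_2+\tau_0\ge0. \tag{5.2}$$

Replace each condition $\xi_a\le\xi_b$ by the equivalent diamond $(\xi_a;\xi_a,\xi_a;\xi_b)$. Replace each equation $\eta_a+\eta_b=\eta_c$ by the two diamonds
$$\big(\eta_b;\ \eta_c,\ C\eta_a;\ (C+1)\eta_a\big),\qquad\big(\eta_c;\ C\eta_a,\ C\eta_b;\ (C-1)\eta_c\big).$$
The last inequalities of these two diamonds say that $\eta_a+\eta_b\ge\eta_c$ and $\eta_a+\eta_b\le\eta_c$. Their other inequalities hold in every solution of the system. So the diamonds together have the same positive solutions as the system. Their coefficients lie between $1$ and $\Lambda=C+1$.

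**The Family $\mathcal L$.** Let $W$ have one point $e_a$ for each unknown and four new points $d_0,d_1,d_2,d_3$ for each diamond. Let $\mathcal L$ consist of $W$, all singletons, and the following sets for each diamond:

- the sets $D_0=\{d_0,d_1,d_2,d_3\}$, $D_1=\{d_1,d_3\}$, $D_2=\{d_2,d_3\}$ and $D_3=\{d_3\}$;
- for each $j$, the *wire* $\{d_j,e_a\}$, where $a$ is the index of the unknown in $\tau_j$.

Two members of $\mathcal L$ are either nested or share at most one point, so $\mathcal L$ is closed under non-empty intersections.

An *interval* consists of all the members of $\mathcal L$ lying between two given nested members. The sets $D_0,D_1,D_2,D_3$ of a diamond form an interval. Each of the following pairs also forms an interval, which we call a *tie*:

- $\{d_j\}$ and $D_j$, for $j=0,1,2$;
- a wire and either of its singletons;
- one fixed wire containing $e_0$, and $W$.

Every member of $\mathcal L$ is connected through ties to exactly one $\{e_a\}$. So the positive tables $t$ that have $t(W)=1$ and are constant on each tie correspond to the positive vectors $\xi$ with $\xi_0=1$, through $\xi_a=t(\{e_a\})$. Under this correspondence, $t(D_j)=\xi_a$, where $a$ is the index of the unknown in $\tau_j$.

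**The Tables.** Given an interval $U$ and values in $[1,\Lambda]$ on it, we complete them to a table $q$. We work from larger sets to smaller ones, putting
$$q(B)=\Lambda\sum\{q(B')\mid B'\supsetneq B\}\qquad\text{for }B\notin U. \tag{5.3}$$
This table is non-negative, and it vanishes on the sets not contained in the largest member of $U$. Hence a superset of a member of $U$ either belongs to $U$ or has value zero. This has two consequences. The masses on $U$ of any product $qt$ can be computed within $U$. And
$$q(B')\le\Lambda\,q(B)\qquad\text{whenever }B'\supsetneq B, \tag{5.4}$$
by the bounds on the given values if $B\in U$, and by (5.3) if $B\notin U$.

On each of the two hyperedges, we attach to the label $*$ the table obtained from $U=\{W\}$ with value $1$. This table is positive everywhere. On each hyperedge we also use one table for each tie, with values $1,1$. Finally, each diamond contributes the table whose value at $D_j$ is the coefficient in $\tau_j$. We use this table on $\{X,Y\}$ if the diamond is on $\xi$, and on $\{Y,Z\}$ if it is on $1/\xi$.

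**The Labels.** To obtain enough labels with binary variables, let $L$ bound the number of tables on a hyperedge. Take $W\times\{1,\dots,L\}$ as the frame of $Y$, and identify each $B\in\mathcal L$ with $B\times\{1,\dots,L\}$. The $j$th label other than $*$ is the graph of the function that gives the binary variable the value $1$ when the second coordinate of $Y$ is $j$, and $0$ otherwise. Requirements (i)–(iii) of section 3.1 hold. We take $T=1$.

**Non-negativity.** We will use the following observation twice. Suppose a table $f$ has non-negative masses at all proper supersets of $B$, and
$$f(B)\ge\sum\{f(B')\mid B'\supsetneq B\}. \tag{5.5}$$
Then $\hat f(B)\ge0$, because $\hat f(B')\le f(B')$ for each such $B'$.

Let $f=qq'$, where $q$ is a table of the first hyperedge, with interval $U$, and $q'$ is a table of the second, with interval $U'$. If $B\notin U'$, then (5.3) for $q'$ and (5.4) for $q$ give (5.5). The case $B\notin U$ is symmetric.

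The masses on $U\cap U'$ can be computed within $U\cap U'$. Two different intervals in our list share at most one member, and no diamond is used on both hyperedges. So if $U\cap U'$ is non-empty, it is either a single set, where the mass is positive, or a common tie, where the masses are $1$ and $0$.

By induction from larger sets to smaller ones, $f$ is proper. By (3.1), $M$ is non-negative, and Proposition 3.1 applies.

**The Factorizations.** Suppose $(t,1/t)$ satisfies (3.2). For a tie $B\subset B'$, the first hyperedge requires $t(B)\ge t(B')$, and the second requires $1/t(B)\ge1/t(B')$. So $t$ is constant on ties and corresponds to a vector $\xi$. The masses on the interval of a diamond are then
$$\tau_0,\qquad\tau_1-\tau_0,\qquad\tau_2-\tau_0,\qquad\tau_3-\tau_1-\tau_2+\tau_0 .$$
So every diamond holds, and $\xi$ solves the system.

Conversely, suppose $\xi$ solves the system, and let $t$ be the corresponding table. Each of the products $qt$ and $q'/t$ has non-negative masses on its interval. Outside its interval it satisfies (5.5), by (5.3) and the fact that any two values of $t$ have ratio at most $C$. So it is proper.

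The set of factorizations is therefore rationally equivalent to the set of solutions of the system, and hence to $\Sigma$.

Finally, a chain in $\mathcal L$ has at most four members, so (5.3) produces integers bounded by a polynomial in $\Lambda$ and $|\mathcal L|$. There are at most $L^2|\mathcal L|$ focal sets, in a frame with $4L|W|$ configurations. This gives the bound on the time. ∎

Proposition 5.1 has two immediate consequences.

First, the set of factorizations can be homeomorphic to any finite simplicial complex. Require $x_i\ge1$, $\sum_i(x_i-1)=1$, and $\prod_{i\in J}(x_i-1)=0$ for each set $J$ of vertices that is not a face.

Second, for every real algebraic number $\gamma$, some belief function with rational masses has exactly one factorization, and the masses of its factors generate the field $\mathbb Q(\gamma)$. To see this, translate $\gamma$ by an integer into $[1,2]$, and isolate it by its minimal polynomial and two rational bounds. If $\gamma$ is the real root of $x^5-x-1$, the two items of evidence are uniquely determined by their combination, but they cannot be recovered from it by arithmetic and the extraction of roots.

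We turn to complexity. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences about polynomial equations and inequalities over the reals. It contains NP. Abrahamsen, Adamaszek and Miltzow [2022] proved that it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all unknowns in $[\frac12,2]$.

*Proposition 5.2.* Suppose a belief function on $\{X,Y,Z\}$ is given by listing the frames, the focal sets, and their rational masses. Deciding whether it factorizes on $\{\{X,Y\},\{Y,Z\}\}$ is $\exists\mathbb R$-complete. This remains so for non-dogmatic Markov belief functions with $X$ and $Z$ binary.

*Proof.* Hardness follows from the theorem just quoted and Proposition 5.1.

For membership, suppose $m$ has $K$ focal sets and $m=u\otimes v$, with $u$ and $v$ non-negative. Let $\delta_F$ denote the unit mass at $F$. Then $m$ lies in the cone generated by the vectors $\delta_F\otimes v$, with $F$ focal for $u$. These vectors vanish outside the $K$ focal sets of $m$. By Carathéodory's theorem, we can replace $u$ by a non-negative mass function with at most $K$ focal sets. We can then do the same for $v$.

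The existence of two such lists of focal sets and masses with product $m$ is expressed by an existential sentence of polynomial length. It has a non-negative unknown for each mass and a zero-one unknown for the membership of each configuration in each set. ∎

The growth of the separator in Proposition 5.2, and of the number of hyperedges in Proposition 4.4, cannot both be given up for non-dogmatic belief functions. Suppose such a belief function is a product $u\otimes v$ of non-negative factors on $\{X,Y\}$ and $\{Y,Z\}$. The factors have positive commonalities, so by (2.2) each is the corresponding marginal multiplied by a signed mass function on $\{Y\}$. If the frame of $Y$ is fixed, we therefore have polynomially many conditions of degree at most two in a fixed number of unknowns. Such a system can be decided in polynomial time [Renegar 1992]. We do not know whether the problem in Proposition 4.4 belongs to NP.

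Universality theorems of this kind go back to Mnëv [1988]. Obtaining squares from sums and reciprocals is a classical device, also used by Abrahamsen, Adamaszek and Miltzow [2022]. The nearest Bayesian analogue of our results is non-negative matrix factorization, which can require irrational factors [Chistikov *et al.* 2017] and is universal [Shitov 2016]. That problem asks whether a distribution for $X$ and $Z$ is the marginal of one that factorizes on $\{\{X,Y\},\{Y,Z\}\}$, for a hidden variable $Y$ with a given number of values. Its difficulty disappears once the joint distribution of all three variables is given. For belief functions, Propositions 5.1 and 5.2 show that the same difficulty arises with no variable hidden.
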